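\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Is a Satellite Image an Independent Sample? A Sharp Information Threshold for Random Holdout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Remote sensing classifiers are often validated by splitting the pixels of one image at random. When is this legitimate for every learning algorithm, however flexible? We say that an image contains $M$ independent samples if it can be coupled with an i.i.d.\ sample of size $M$ so that almost all of the sample appears among its pixel values. For stationary mixing fields, we bound this count from above and below by a linear program on one patch. For an $n\times n$ image with independent bands, we evaluate the count and find a sharp transition. It is governed by the redundancy, the information per pixel that spatial context saves in lossless coding. Below redundancy $\log n^2$, the image contains $(1-o(1))n^2$ independent samples, and random holdout is consistent for every learner that does not see coordinates. Above it, some learner reports accuracy bounded away from chance on labels that are independent of the features. For a Gaussian field with exponential covariance of range $r$ and $p\ge5$ bands, the count and the validity of random holdout both change at $(n/r)^{2p/(p-4)}$ pixels.
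\end{abstract}

\section{Introduction}

Whether a random split of spatially correlated pixels gives an honest accuracy estimate is a long-running dispute in remote sensing. Random holdout can report high accuracy for models with almost no predictive skill \cite{roberts,ploton}, while spatial holdout can be needlessly pessimistic \cite{wadoux}. The dispute turns on how far the pixels of an image resemble an independent sample.

Young \cite{young1} measures this through generalization bounds. Using independent blocks \cite{yu}, that paper obtains an effective sample size of $n^2/r^2$, up to logarithms, for classes of finite VC dimension and the worst field of range $r$. Those bounds are vacuous once model capacity exceeds $n^2/r^2$, as it does for deep trees and nearest-neighbor rules. A sequel \cite{young2} proves that random folds fail for memorizing learners when pixels within a block are exact copies. Rabinowicz and Rosset \cite{rr} give a condition for exact unbiasedness and a correction for linear predictors. These works leave open which images, with similar but nonidentical neighbors, permit leakage at all. In probability theory, forgetting the order is known to bring a sample close to i.i.d.\ for Markov chains with nearly constant transition density \cite{bgp} and for mixtures with bounded $\chi^2$ diameter \cite{hnw}. Both assumptions keep the information per observation bounded, far below the transition studied here.

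We make three contributions.
\begin{enumerate}
\item We count independent samples literally, with no hypothesis class, and characterize the count for each mixing field (Theorems \ref{thm:upper} and \ref{thm:lower}). The only obstruction is a local pattern that occurs more often than an i.i.d.\ sample could supply it.
\item For multiband images we find the count with its leading constant (Theorem \ref{thm:bands}). Random holdout passes from valid for all learners to inconsistent when the redundancy per pixel crosses $\log n^2$ (Theorem \ref{thm:threshold}).
\item For the Gaussian model simulated in \cite{young1}, we locate both transitions for every range $r=o(n)$ (Theorem \ref{thm:gauss}). With six bands the count has order $\min\{n^2,(n/r)^6\}$.
\end{enumerate}

\section{Setup}

Let $Z_s=(X_s,Y_s)$, $s\in\mathbb Z^2$, be a strictly stationary field of features and labels with one-pixel law $P$. We observe it on $\Lambda=\{1,\dots,n\}^2$ and put $N=n^2$. Except in Section \ref{sec:gauss}, pixel values lie in a finite set $\mathcal Z=\mathcal X\times\{1,\dots,K\}$ with $K\ge2$. The field and its alphabet may depend on $n$. Distances are Euclidean, logarithms are natural, and $H$ denotes entropy.

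\begin{definition}[Containment]
For $1\le M\le N$, let
\[
\Gamma(M)=\sup\frac1M\,\E\bigl|\{Z_s:s\in\Lambda\}\cap\{W_1,\dots,W_M\}\bigr|.
\]
The intersection is of multisets, and the supremum is over couplings of the image with i.i.d.\ variables $W_i\sim P$. The image \emph{contains $M$ independent samples} if $\Gamma(M)\to1$. Its \emph{defect} is $\varepsilon=1-\Gamma(N)$. We write $\Gamma_X$ for the same quantity computed from features alone.
\end{definition}

Let $B=\{1,\dots,L\}^2$ be a patch. Write $\beta(S,T)$ for the total variation distance between the law of $(Z_S,Z_T)$ and the product of its two marginals. Let $\beta_L(g)$ be the supremum of $\beta(B,T)$ over finite $T$ at distance at least $g$ from $B$. We allow dependence on $L$ because $\beta$-mixing uniformly over all sets forces a stationary planar field to have finite range \cite{bradley}.

\begin{definition}[Spread selection]
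A random set $S\subseteq B$, defined jointly with $Z_B$, is \emph{$(u,\lambda)$-spread} if, for all nonempty $T\subseteq B$ and all $z\in\mathcal Z^T$,
\begin{equation}\label{eq:spread}
\Pr(T\subseteq S,\ Z_T=z)\le u\,\lambda^{|T|-1}\prod_{t\in T}P(z_t).
\end{equation}
Let $\varphi_L(u,\lambda)\in[0,1]$ be the maximum of $\E|S|/(uL^2)$ over such sets.
\end{definition}

This maximum is a linear program in the joint law of $(S,Z_B)$. Condition \eqref{eq:spread} adapts the spread measures of \cite{fknp}. The exponent $|T|-1$ is the one that governs factors in random graphs \cite{jkv}.

For \emph{random holdout}, list the pixel values in uniformly random order as $V_1,\dots,V_N$. A \emph{learner} is any map, possibly randomized, from $(V_1,\dots,V_k)$ to a classifier $\hat h$. It may know the law of the field, but it does not see pixel coordinates. Let $\hat R$ be the error rate of $\hat h$ on $V_{k+1},\dots,V_N$, and let $R$ be its error probability under $P$. The \emph{leakage} is
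\[
\tau(k)=d_{\rm TV}\bigl(\mathcal L(V_1,\dots,V_{k+1}),\ \mathcal L(V_1,\dots,V_k)\otimes P\bigr).
\]

\begin{lemma}[Leakage]\label{lem:leak}
Every learner satisfies $|\E(R-\hat R)|\le\tau(k)$, and if the label is constant some learner attains equality. The function $\tau$ is nondecreasing, and
\[
1-\Gamma(M)\le\frac1M\sum_{k=0}^{M-1}\tau(k).
\]
\end{lemma}

\begin{proof}
By exchangeability, $\E\hat R$ and $\E R$ are the probabilities of the same error event under the two laws defining $\tau(k)$. With a constant label, any event is the error event of some learner. Monotonicity follows by discarding $V_1$. For the last claim, use Marton's sequential coupling \cite{marton}: given the past, maximally couple $V_{k+1}$ with a variable $W_{k+1}$ of conditional law $P$. The $W_i$ are i.i.d., and $\Pr(V_{k+1}\ne W_{k+1})=\tau(k)$.
\end{proof}

Our negative results use \emph{null labels of radius $\rho$}, a discrete dead-leaves model. Independently of the features, give each site an independent uniform mark and a fair coin. Let $Y_s$ be the coin of the site with the smallest mark within distance $\rho$ of $s$. Labels on sets more than $2\rho$ apart are independent, and every classifier has $R=1/2$. The labels are constant within distance $d<\rho$ of $s$ whenever the smallest mark within $\rho+d$ lies within $\rho-d$. This has probability $1-O((d+1)/\rho)$.

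\section{Upper Bound}

An i.i.d.\ sample can supply only a limited number of copies of any pattern. Pixels matched to such a sample inherit this limit, and a random window turns it into \eqref{eq:spread}. No mixing is needed.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $L\ge1$ and $M\le N$, with $u=M/N$,
\[
\Gamma(M)\le(1+L/n)^2\,\varphi_L(u,M).
\]
\end{theorem}

\begin{proof}
Fix a coupling, and extend the field outside $\Lambda$ by its conditional law. Choose a largest $A\subseteq\Lambda$ with an injection $i\colon A\to\{1,\dots,M\}$ such that $Z_s=W_{i(s)}$. Independently, let $v$ be uniform over the $(n+L-1)^2$ translations for which $B+v$ meets $\Lambda$. Then $(Z_{s+v})_{s\in B}$ has the law of $Z_B$. Put $S=(A-v)\cap B$.

Fix $T$ and $z$. Each $v$ with $T+v\subseteq A$ and $Z_{T+v}=z$ gives a tuple $(i(t+v))_{t\in T}$ of distinct indices on which $W$ equals $z$. Different $v$ give different tuples. The expected number of such tuples is at most $M^{|T|}\prod_tP(z_t)$. Dividing by $(n+L-1)^2\ge N$ shows that $S$ is $(u,M)$-spread.

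Each point of $A$ lies in $L^2$ windows, so $\E|S|=L^2\E|A|/(n+L-1)^2$. Since $\E|S|\le uL^2\varphi_L(u,M)$, the bound follows.
\end{proof}

\section{Lower Bound}

We now turn any spread selection into an independent sample. The selected pixels of one patch can be very far from independent, so a direct coupling fails. We therefore hide them in an auxiliary Poisson pool. Inside the pool, a whole patch can be exchanged for independent points while changing few values. The same pool serves every patch, so its cost is paid once.

Identify multisets with vectors of counts on $\mathcal Z$, and write $e_z$ for a single point at $z$. Let $\mathcal W$ be the Wasserstein distance between laws of count vectors for the $\ell_1$ norm.

\begin{lemma}[Replacement]\label{lem:replace}
Let $S$ be $(u,\lambda)$-spread with $u\le1\le\lambda$. Put $\xi=\sum_{s\in S}e_{Z_s}$ and $\nu=\E\xi$. Let $\pi$ and $\Pi$ be Poisson processes with intensities $\nu$ and $\alpha P$, with $\xi,\pi,\Pi$ independent. If $\chi=L^2\sqrt{\lambda/\alpha}\le1$, then
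\[
\mathcal W(\Pi+\xi,\Pi+\pi)\le3uL^2\chi.
\]
\end{lemma}

\begin{proof}
By Kantorovich duality it suffices to compare expectations of a $1$-Lipschitz function $F$. Define
\[
D_zF(\eta)=F(\eta+e_z)-F(\eta),\qquad f_j(z_1,\dots,z_j)=\E D_{z_1}\cdots D_{z_j}F(\Pi).
\]
The Fock space identity and the Poincar\'e inequality for Poisson processes \cite{lp} state that
\[
\sum_{j\ge1}\frac{\alpha^j}{j!}\|f_j\|^2_{L^2(P^j)}=\Var F(\Pi)\le\alpha\sum_zP(z)\,\E(D_zF(\Pi))^2.
\]
The right side is at most $\alpha$, so $\|f_j\|\le\sqrt{j!}\,\alpha^{(1-j)/2}$.

Let $\mu_T(z)$ be the left side of \eqref{eq:spread}. Adding a point at $z$ acts on $F$ as $1+D_z$. Expanding the product of these operators gives
\begin{align*}
\E F(\Pi+\xi)&=\E F(\Pi)+\sum_{j\ge1}\sum_{|T|=j}\int f_j\,d\mu_T,\\
\E F(\Pi+\pi)&=\E F(\Pi)+\sum_{j\ge1}\frac1{j!}\int f_j\,d\nu^{\otimes j}.
\end{align*}
The second series converges absolutely because $|f_j|\le2^{j-1}$. The terms with $j=1$ agree.

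For $|T|=j\ge2$, the measure $\mu_T$ has mass at most $u$ and density at most $u\lambda^{j-1}$ with respect to $P^j$. Cauchy--Schwarz gives $|\int f_j\,d\mu_T|\le u\lambda^{(j-1)/2}\|f_j\|$. There are at most $L^{2j}/j!$ such sets, so the $j$th term of the first series has absolute value at most $uL^2\chi^{j-1}/\sqrt{j!}$. Since $\nu\le uL^2P$, the same bound holds in the second series. Finally, $\sum_{j\ge2}1/\sqrt{j!}<3/2$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L,g\ge1$ be integers, $0<\delta\le1$, $u=M/N\le 1$, and $1\le\lambda\le\delta^3M/L^4$. Then $\Gamma(M)\ge\varphi_L(u,\lambda)-\mathrm{err}$, where
\[
\mathrm{err}=4\delta+\frac{2g}{L}+\frac{2L}{n}+\sqrt{\frac2M}+\frac{\beta_L(g)}{u}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Blocking.} Place $m=\lfloor n/(L+g)\rfloor^2$ translates of $B$ in $\Lambda$ at mutual distance at least $g$. Then $N(1-2g/L-2L/n)\le mL^2\le N$. Berbee's lemma \cite{berbee} replaces a variable by a copy independent of a second variable, with failure probability equal to their $\beta$ coefficient. Applying it successively gives independent copies of the patches, each equal to the original except with probability $\beta_L(g)$.

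Apply an optimal selection independently to each copy. This gives i.i.d.\ multisets $\xi_1,\dots,\xi_m$. Their sum $\Xi$ has expected size at least $M(\varphi_L(u,\lambda)-2g/L-2L/n)$. On average, at most $N\beta_L(g)$ of its points are missing from the image.

\emph{Step 2: Replacement.} Take $\alpha=\delta M$ in Lemma \ref{lem:replace}, so that $\chi\le\delta$. Adding the same independent multiset to both sides cannot increase $\mathcal W$. Replacing the $\xi_i$ one at a time by independent Poisson processes $\pi_i$ therefore gives
\[
\mathcal W\Bigl(\Pi+\Xi,\ \Pi+\sum_i\pi_i\Bigr)\le3muL^2\delta\le3\delta M.
\]

\emph{Step 3: Fixing the sample size.} The process $\Pi+\sum_i\pi_i$ is Poisson with intensity at most $(1+\delta)MP$. It can thus be realized inside $\{W_1,\dots,W_{M'}\}$, where the $W_i$ are i.i.d.\ and $M'$ is an independent Poisson variable of mean $(1+\delta)M$. Also $\E(M'-M)_+\le\delta M+\sqrt{2M}$.

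Glue the three couplings. On average, at most $4\delta M+\sqrt{2M}$ points of $\Xi$ are missing from $\{W_1,\dots,W_M\}$. Subtracting the two kinds of missing points from the size of $\Xi$ proves the theorem.
\end{proof}

Under exponential mixing with range $r$, take $g$ of order $r\log n$ and $L$ of order $g/\delta$. Theorems \ref{thm:upper} and \ref{thm:lower} then evaluate the same program at values of $\lambda$ that differ by a factor $O(\delta^{-7}r^4\log^4n)$. Neither bound depends on the alphabet size.

One selection is especially simple. Order $B$ lexicographically, and let
\[
\imath_s=\log\frac{\Pr(X_s\mid X_t:t\in B,\ t<s)}{P(X_s)},
\]
evaluated at the realized features. This is the code length that earlier pixels save at $s$.

\begin{corollary}[Redundancy criterion]\label{cor:red}
If $1\le\lambda\le\delta^5N/L^4$, then, with $M=N$ in $\mathrm{err}$,
\[
\varepsilon\le\frac1{L^2}\sum_{s\in B}\Pr(\imath_s>\log\lambda)+K\delta+\mathrm{err}.
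\]
\end{corollary}

\begin{proof}
Let $S_0=\{s:\imath_s\le\log\lambda\}$. Given the earlier features, the event $\{s\in S_0,X_s=x\}$ has probability at most $\lambda P(x)$. Apply this to the sites of $T$ from last to second, and use the marginal law at the first. This shows that $S_0$ is $(1,\lambda)$-spread for the features.

Now discard sites with $P(Y_s\mid X_s)<\delta$. Each site is discarded with probability at most $K\delta$. Retained values satisfy $P(x)\le P(x,y)/\delta$, and $\delta^{-j}\le\delta^{-2(j-1)}$ for $j\ge2$. Singletons satisfy \eqref{eq:spread} automatically when $u=1$. The remaining set is therefore $(1,\lambda/\delta^2)$-spread for $Z$, and Theorem \ref{thm:lower} applies.
\end{proof}

\section{Extensions to Explicit Scene Models}

Redundancy can be large because a sensor records many bands, or because neighboring pixels are nearly equal. We treat these two cases in turn.

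\subsection{Multiband Fields}\label{sec:bands}

Fix a stationary field $U$ on a finite alphabet $\mathcal U$ whose mixing coefficients satisfy
\begin{equation}\label{eq:mix}
\beta(S,T)\le c_0|S|\,e^{-\operatorname{dist}(S,T)/r}
\end{equation}
for all finite $S,T$. Let $X$ consist of $p$ independent copies of $U$. Then $X$ satisfies \eqref{eq:mix} with $c_0p$ in place of $c_0$. Define the total correlation and the redundancy per band by
\[
\TC(T)=|T|H(U_0)-H(U_T),\qquad I=H(U_0)-H(U_0\mid U_t:t<0),
\]
where $<$ is the lexicographic order on $\mathbb Z^2$. We assume $I>0$. The redundancy per pixel is $pI$. The chain rule gives $\TC(T)\le(|T|-1)I$. The conditional entropy above equals the entropy rate \cite[Ch.~15]{georgii}, so $\TC(B)/L^2\to I$ as $L\to\infty$.

Call a set \emph{$a$-sparse} if each nonempty subset $T$ satisfies $\TC(T)\le a(|T|-1)$. Let $\theta_L(a)$ be the largest density of an $a$-sparse subset of $B$, and put $\theta(a)=\inf_L\theta_L(a)$.

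\begin{theorem}[Exact count]\label{thm:bands}
If $(\log N)/p\to a\in(0,\infty)$ and $M/N\to u\in(0,1]$, then
\[
\min\Bigl\{1,\frac{\theta(a-)}u\Bigr\}\le\liminf\Gamma_X(M)\le\limsup\Gamma_X(M)\le\min\Bigl\{1,\frac{\theta(a)}u\Bigr\}.
\]
Moreover, $\theta(a)=1$ if and only if $a\ge I$.
\end{theorem}

Since $\theta$ is monotone, the count is $(\theta(a)+o(1))n^2$ for all but countably many $a$.

We use the following estimate twice. Let $C_U=\max\log(1/\Pr(U_0=x))$, over symbols of positive probability. If $A_1,\dots,A_p$ are i.i.d.\ with $A_i\le C_U$ and $\E e^{-A_i}\le1$, then $\E A_i^2\le C_U^2+2$. The one-sided Bernstein inequality \cite{blm} gives
\begin{equation}\label{eq:bern}
\Pr\Bigl(\sum_i(A_i-\E A_i)>y\Bigr)\le\exp\Bigl(-\frac{cy^2}{p+y}\Bigr)\qquad(y>0),
\end{equation}
where $c>0$ depends only on $C_U$.

\begin{proof}[Proof of Theorem \ref{thm:bands}]
Let $J_T=\log\bigl(\Pr(X_T)/\prod_{t\in T}P(X_t)\bigr)$, evaluated at the realized features. It is a sum of $p$ i.i.d.\ terms with mean $\TC(T)$. Put $u_n=M/N$.

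\emph{Step 1: Upper bound.} Fix $L$, and let $S$ be $(u_n,M)$-spread. Suppose that $\TC(T)>a(|T|-1)+\gamma$ for some $\gamma>0$. Summing \eqref{eq:spread} over the values with large $J_T$ gives
\[
\Pr(T\subseteq S)\le\Pr\bigl(J_T\le(|T|-1)\log M+\gamma p\bigr)+e^{-\gamma p}.
\]
This tends to zero by the law of large numbers. Hence $S$ is $a$-sparse with probability tending to one. Theorem \ref{thm:upper} gives $\limsup\Gamma_X(M)\le\theta_L(a)/u$ for every $L$.

\emph{Step 2: Lower bound.} Fix $0<a'<a$. Take $g=\lceil\log^2p\rceil$, $L=g^2$, $\delta=1/p$ and $\lambda=\delta^3M/L^4$. Then $\mathrm{err}\to0$ and $\log\lambda=(a+o(1))p$.

In a square of side $L'=L^2$, choose an $a'$-sparse set $A$ of size $\lfloor\min\{\theta(a'),u_n\}L'^2\rfloor$. Let $S_0=(A-v)\cap B$, where $v$ is independent of $X$ and uniform over translations for which $B+v$ meets that square. Every site of $B$ belongs to $S_0$ with probability $|A|/(L'+L-1)^2$. This is at most $u_n$ and tends to $\min\{\theta(a'),u\}$.

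Set $S=S_0$ if $J_T\le(|T|-1)\log\lambda$ for all $a'$-sparse $T\subseteq B$ with $|T|\ge2$. Otherwise set $S=\emptyset$. By construction $S$ is $(u_n,\lambda)$-spread. The summands of $J_T/(|T|-1)$ satisfy the hypotheses of \eqref{eq:bern}, using Jensen's inequality for the exponential moment, and their mean is at most $a'$. The exceptional event thus has probability at most $2^{L^2}e^{-c'p}$. This tends to zero because $L^2=O(\log^8p)$. Apply Theorem \ref{thm:lower} and let $a'\uparrow a$.

\emph{Step 3: Threshold.} If $a\ge I$, every finite set is $a$-sparse. If $a<I$, a large enough square is not, so some $\theta_L(a)<1$.
\end{proof}

\begin{remark}[Thinning is the many-band limit]
Each $\theta_L$ is right-continuous, so $\theta(a)\downarrow\theta(0)$ as $a\downarrow0$. A $0$-sparse set is a set of mutually independent pixels. For a field of finite range, the count obtained by keeping only independent pixels is therefore the limit as $p/\log n$ grows.
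\end{remark}

\subsection{Gaussian Fields}\label{sec:gauss}

Now fix $p$, and let $X_s\in\mathbb R^p$ have independent centered Gaussian bands with covariance $e^{-|\mathbf h|/r}$. The range $r\ge1$ may grow, subject to $n/r\to\infty$. Labels have the form $Y_s=\psi(X_s,\zeta_s)$. Here $\zeta$ is a stationary field independent of $X$, with $\zeta_s$ and $\zeta_t$ independent when $|s-t|>r$. This covers independent label noise as well as unobserved spatial covariates. The definitions of $\Gamma$ and $\tau$, and Lemma \ref{lem:leak}, apply unchanged. For $p\ge5$ put
\[
k_*=(n/r)^{2p/(p-4)}.
\]

\begin{theorem}[Gaussian transition]\label{thm:gauss}
Let $1\le k\le\kappa N$ for a fixed $\kappa<1$.
\begin{enumerate}
\item[(i)] Suppose that $p\le3$, or $p=4$ and $\log k=o(n^2/r^2)$, or $p\ge5$ and $k=o(k_*)$. Then $\tau(k)\to0$ and $\Gamma(k)\to1$.
\item[(ii)] If $p\ge5$ and $k/k_*\to\infty$, then $\Gamma(k)\to0$. With null labels of radius $r/2$, the nearest-neighbor classifier has $\E\hat R\to0$ although $R=1/2$.
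\end{enumerate}
\end{theorem}

The critical dimension four comes from the theory of occupation densities \cite{gh}. A related integrability condition gives fast density estimation from continuous paths \cite{cl}. Part (i) applies a similar second-moment calculation to the conditional law of a test pixel.

\begin{proof}
\emph{Step 1: Splitting the field.} For (i), fix a small $\eta>0$ and set $\ell=\min\{r,\max\{1,\eta n/\sqrt k\}\}$. Let $w\ge0$ be a smooth positive definite function supported in the open unit disc, with $w(0)=1$. The Fourier transform of $w(\mathbf h/\ell)$ is at most $C\ell^2(1+\ell^2|\omega|^2)^{-3/2}$. That of $e^{-|\mathbf h|/r}$ is $2\pi r^2(1+r^2|\omega|^2)^{-3/2}$. Since $\ell\le r$, a small absolute constant $c$ makes
\[
\varrho(\mathbf h)=e^{-|\mathbf h|/r}-\sigma^2w(\mathbf h/\ell),\qquad\sigma^2=c\ell/r,
\]
a nonnegative covariance. Write $X=G+G'$ with independent parts of covariances $\varrho$ and $\sigma^2w(\cdot/\ell)$. Note that $\varrho(\mathbf h)\le\min\{1-\sigma^2,e^{-|\mathbf h|/r}\}$.

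\emph{Step 2: The law of a test pixel.} Condition on the training sites. Let $F$ be the set of sites of $\Lambda$ at distance at least $\ell$ from all of them. If $\ell=1$, every test site is in $F$. Otherwise at most $9k\ell^2\le9\eta^2N$ sites are excluded. A random test site thus misses $F$ with probability at most $9\eta^2/(1-\kappa)$, and $|F|\ge(1-\kappa)N/2$.

Reveal $G$, $\zeta$, and the values of $G'$ at training sites. Each $G'_s$ with $s\in F$ is independent of this information. Let $g_s$ be the density of $\mathcal N(G_s,\sigma^2\mathrm{Id})$ relative to the standard Gaussian law. A uniform pixel of $F$ then has conditional density
\[
q(x,y)=\frac1{|F|}\sum_{s\in F}g_s(x)\,\mathbf 1[\psi(x,\zeta_s)=y],
\]
whose mean is $P(y\mid x)$. Adding independent noises of variance $\sigma^2$ to $G_s$ and $G_t$ gives a standard Gaussian pair of correlation $\varrho=\varrho(s-t)$. Hence, including when $s=t$,
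\[
\E g_s(x)g_t(x)=(1-\varrho^2)^{-p/2}\exp\Bigl(\frac{\varrho|x|^2}{1+\varrho}\Bigr).
\]
The covariance of two summands of $q$ is therefore at most $C_x(r/\max\{\ell,|s-t|\})^{p/2}$ for $|s-t|\le r$, and at most $C_xe^{-|s-t|/r}$ beyond. Summing over pairs,
\[
\Var q(x,y)\le C_{x,\kappa}\frac{r^2}{n^2}\times
\begin{cases}1,&p\le3,\\ \log(er/\ell),&p=4,\\ (r/\ell)^{(p-4)/2},&p\ge5.\end{cases}
\]
We have $r/\ell\le\max\{1,r\sqrt k/(\eta n)\}$. For $p\ge5$ the variance is thus $O\bigl(r^2/n^2+(k/k_*)^{(p-4)/4}\bigr)$. In all three cases it tends to zero, uniformly in the training sites. Since $\E|q-P(y\mid x)|\le2$, dominated convergence gives $\limsup\tau(k)\le9\eta^2/(1-\kappa)$. Let $\eta\downarrow0$ and apply Lemma \ref{lem:leak}.

\emph{Step 3: Containment fails.} For (ii), put $\ell=n/\sqrt k$ and $d=\sqrt{\ell/r}$. Then $d\to0$, $r\to\infty$, and
\[
kd^p=(k_*/k)^{(p-4)/4}\to0.
\]
Fix a large $A$, and cover $\Lambda$ by at most $4k/A^2$ squares of side $\lceil A\ell\rceil$. Let $D$ be the diameter of the feature vectors in one square. Since $\E|X_s-X_t|^2\le2p|s-t|/r$, Dudley's entropy bound and Gaussian concentration \cite{blm} give $\E D^p\le C_p(\sqrt A\,d)^p$.

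Call a point of an i.i.d.\ feature sample of size $k$ isolated if no other lies within $\sqrt A\,d$. The expected number of nonisolated points is $O(k^2d^p)=o(k)$. By comparing volumes, the features of one square include at most $(1+2D/(\sqrt A\,d))^p$ isolated points. So $\Gamma(k)\le\Gamma_X(k)\le C_p'/A^2+o(1)$, and $A$ is arbitrary.

\emph{Step 4: Nearest neighbors leak.} A test site $s$ has a training site within $A\ell$, except with probability $e^{-cA^2}$. By Markov's inequality, the closest such site has features within $Ad$ of $X_s$, except with probability $2p/A$. A training pixel farther than $\eta r$ from $s$ has features that close with probability at most $C_{\eta,p}(Ad)^p$. The union bound over $k$ pixels tends to zero. The nearest neighbor in feature space therefore lies within $\eta r$ of $s$ outside these events, and
\[
\limsup\E\hat R\le e^{-cA^2}+2p/A+O(\eta).
\]
Let $A\to\infty$ and $\eta\downarrow0$.
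\end{proof}

\section{Implications for Spatial Cross-Validation}

We return to finite alphabets. The defect controls random holdout in both directions, for every stationary field. Write $H_2$ for binary entropy.

\begin{theorem}[Defect and random holdout]\label{thm:cv}
Put $\Delta=H_2(\varepsilon)+\varepsilon\log|\mathcal Z|$. For every $k<N$ and every learner,
\[
\E|\hat R-R|\le\sqrt{\frac{N\Delta+\log2}{2(N-k)}}.
\]
Conversely, $\tau(k)\ge\varepsilon-(N-k)/N$ and $\Delta\ge H(Z_0)-H(Z_\Lambda)/N-\log N$.
\end{theorem}

\begin{proof}
Take an optimal coupling for $\Gamma(N)$. Extend a largest matching to a bijection, and list its pairs in uniformly random order. This couples $V$ with an i.i.d.\ sequence $W$ so that $\Pr(V_i\ne W_i)=\varepsilon$ for each $i$. Fano's inequality \cite{ct} gives $NH(Z_0)=H(W)\le H(V)+N\Delta$. Each $V_i$ has law $P$, so
\[
\KL(\mathcal L(V)\,\|\,P^N)=NH(Z_0)-H(V)\le N\Delta.
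\]
Under $P^N$, Hoeffding's lemma conditional on $\hat h$ gives $\E e^{y|\hat R-R|}\le2e^{y^2/(8(N-k))}$ for $y>0$. By the variational formula for relative entropy, under the law of $V$,
\[
\E|\hat R-R|\le\frac{N\Delta+\log2}{y}+\frac{y}{8(N-k)}.
\]
Optimizing $y$ proves the first claim. Lemma \ref{lem:leak} gives $\varepsilon\le\tau(k)+(N-k)/N$. The last claim follows from $H(V)\le H(Z_\Lambda)+\log N!$.
\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let the features be as in Section \ref{sec:bands}, with $p\le N$. Fix $\gamma\in(0,1)$, and let $k/N\to\kappa\in(0,1)$. Call the labels admissible if $Z$ is stationary and $\beta_L(g)\le N^{O(1)}e^{-g/r_n}$ for all $L\le n$ and all $g$, where $r_n=n^{o(1)}$.
\begin{enumerate}
\item[(i)] If $pI\le(1-\gamma)\log N$, then for all admissible labels with $K$ fixed, and some $c=c(U,\gamma)>0$,
\[
\varepsilon=O(N^{-c}),\qquad\sup_{\text{learners}}\E|\hat R-R|=O(N^{-c}).
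\]
\item[(ii)] If $pI\ge(1+\gamma)\log N$, there are admissible null labels and a learner such that
\[
R=\tfrac12,\qquad\E\hat R\le\tfrac12(1-\kappa^{j-1})+o(1),
\]
where the integer $j\ge2$ depends only on $U$ and $\gamma$.
\end{enumerate}
\end{theorem}

The threshold is the same for every split fraction. Above it, the reported error approaches zero as $\kappa\uparrow1$. The learner in (ii) reassembles a small piece of the image around the test pixel and copies a neighbor's label.

Thresholds that compare the mutual information of a pair with $\log N$ are known in database alignment \cite{dck}. Pairs do not suffice here. We use a quantity indexed by partitions that appears in multiterminal secret-key capacity \cite{cn}.

\begin{proof}
\emph{Step 1: Below the threshold.} In Corollary \ref{cor:red}, take
\[
\lambda=N^{1-\gamma/2},\quad\delta=N^{-\gamma/20},\quad L=\lceil N^{\gamma/20}\rceil,\quad g=\lceil N^{\gamma/40}\rceil.
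\]
Its hypothesis holds for large $n$, and $K\delta+\mathrm{err}$ is polynomially small. Each $\imath_s$ is a sum of $p$ i.i.d.\ terms that satisfy the hypotheses of \eqref{eq:bern} and have mean at most $I$. Taking $y=(\gamma/2)\log N$ shows that $\Pr(\imath_s>\log\lambda)$ is polynomially small, uniformly in $s$. Since $\log|\mathcal Z|=O(\log N)$, Theorem \ref{thm:cv} proves (i).

\emph{Step 2: A pattern that cannot be split.} For (ii), put $a_0=I/(1+\gamma)$, so that $N\le e^{a_0p}$. Fix $a\in(a_0,I)$. Let $T$ be a nonempty finite set, minimal under inclusion, with $\TC(T)>a(|T|-1)$. Translate it to contain $0$, and put $j=|T|\ge2$. Let $\mu$ be the law of $U_T$. By minimality, every partition $T_1,\dots,T_v$ of $T$ with $v\ge2$ satisfies
\begin{equation}\label{eq:part}
\KL\Bigl(\mu\,\Big\|\bigotimes_i\mu_{T_i}\Bigr)=\TC(T)-\sum_i\TC(T_i)>a(v-1).
\end{equation}
By continuity of entropy, $\KL(\nu\|\bigotimes_i\nu_{T_i})>a(v-1)$ for all these partitions and all $\nu$ in a neighborhood $\mathcal O$ of $\mu$.

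\emph{Step 3: The learner.} Call feature vectors $(x_t)_{t\in T}$ a match if their joint empirical distribution across the $p$ bands lies in $\mathcal O$. Given $x$, the classifier searches for $j-1$ distinct training pixels that form a match with $x$ at position $0$. It returns the label of the first training pixel in the first match found. If there is no match, it returns label $1$.

For a random test site $s$, the other sites of $s+T$ are all training sites with probability tending to $\kappa^{j-1}$. The features on $s+T$ form a match with probability tending to one. A match therefore exists with probability at least $\kappa^{j-1}-o(1)$.

\emph{Step 4: All matches are local.} Let $g=\lceil\log^2n\rceil$. Consider distinct sites $(s_t)_{t\in T}$ with $s_0=s$, and join two when their distance is less than $g$. Suppose there are $v\ge2$ connected components. By \eqref{eq:mix}, the components' features can be made independent at a total variation cost of $c_0pj^2e^{-g/r}=o(N^{-j})$.

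After this change the bands are i.i.d.\ with a product law $\bigotimes_iQ_i$. Whatever the shapes of the components,
\[
\KL\Bigl(\nu\,\Big\|\bigotimes_iQ_i\Bigr)\ge\KL\Bigl(\nu\,\Big\|\bigotimes_i\nu_{T_i}\Bigr)>a(v-1)\qquad(\nu\in\mathcal O).
\]
The method of types \cite{ct} bounds the probability of a match by $(p+1)^{|\mathcal U|^j}e^{-pa(v-1)}$. There are $O(N^{v-1}g^{2j})$ site tuples with $v$ components. Since $g=O(p^2)$ and $Ne^{-pa}\le e^{-(a-a_0)p}$, the union bound tends to zero. With probability tending to one, every match thus lies within distance $jg$ of $s$.

\emph{Step 5: Labels.} Take null labels of radius $g^2$, which are admissible. They are constant within distance $jg$ of $s$ with probability tending to one. The probability of finding a match and misclassifying is therefore $o(1)$. When there is no match, the error probability is $1/2$, because labels are independent of features. This proves (ii).
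\end{proof}

\paragraph{Practical workflow}
The theorems suggest the following diagnostic for classifiers that do not use coordinates.
\begin{enumerate}
\item \emph{Fix the features.} Use the vectors that the classifier actually receives, including dates, embeddings and neighborhood windows.
\item \emph{Estimate redundancy.} Compare code lengths per pixel with and without spatial context.
\item \emph{Compare with $\log_2n^2$ bits.} This is about $18$ bits for a $500\times500$ tile and $27$ bits for a $10{,}000\times10{,}000$ scene. Unless the saving is well below this level, use spatial folds.
\end{enumerate}
A practical coder can miss dependence, so a small estimate does not certify safety.

\paragraph{Worked examples}
The simulations in \cite{young1} use $n=500$ and $p=6$. At $r=20$ we have $n^2/r^2=625$, whereas $k_*\approx2.4\times10^8$ exceeds the pixel count. At $r=70$, $k_*\approx1.3\times10^5$ is close to the training size used there. With ten bands and $r=20$, it falls to about $4.6\times10^4$. These figures indicate scale only, since Theorem \ref{thm:gauss} does not track constants.

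A variogram cannot locate the threshold in general. Let $b_s$ be independent fair bits, and put
\[
U_s=\bigl(b_s,\ b_{s+(1,0)}\oplus b_{s+(0,1)}\bigr).
\]
The nonzero parities determined by $U_s$ involve one, two and three bits, and no other pixel determines any of them. Pixels are therefore pairwise independent, and every variogram of a pixelwise feature is flat. Yet $H(U_0)=2\log2$ and the entropy rate is $\log2$, so $I=\log2$. Random holdout fails for some learner once $p\ge(1+\gamma)\log_2n^2$.

\section{Discussion}

Our count is compatible with the minimax rate of \cite{young1}. It permits a vanishing fraction of exceptional samples, and that fraction can absorb fluctuations of order $r/n$. Confidence intervals must therefore still account for spatial correlation. The count answers a different question, namely whether a flexible learner can make the holdout estimate wrong by a constant. As in \cite{young1}, the target is the risk on a fresh scene, which differs from the within-scene map accuracy considered in \cite{wadoux}.

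The results have several limitations. The general bounds are separated by a factor polynomial in $r$, so they determine the transition to first order only when $r=n^{o(1)}$. For larger ranges we have treated only the Gaussian model. The sharp threshold is stated for independent, identically distributed bands. For correlated bands, Corollary \ref{cor:red} and Theorem \ref{thm:cv} still give a sufficient and a necessary condition. The learner of Theorem \ref{thm:threshold}(ii) uses the law of the field, and a particular practical algorithm may leak less. We have not determined the exact worst-case optimism above the threshold, and we report no experiments.

\section{Conclusion}

We characterized how many independent samples the pixel values of a mixing image contain. For multiband images, almost every pixel counts when the redundancy per pixel is below $\log n^2$, and random holdout is then consistent for every learner that does not see coordinates. Both statements fail above that level. For Gaussian images with exponential covariance and at least five bands, the corresponding transition occurs at $(n/r)^{2p/(p-4)}$ training pixels.

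\end{document}
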